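# Conjunction-wise Additivity Forces a Constant Error on All Balanced Tasks with Four Components, but Not with Five

Claude

*Autonomous unpublished manuscript*

## Abstract

On unseen inputs, kernel models with compositionally structured representations add up one value for each conjunction of components. Lippl and Stachenfeld use this fact to show that some tasks cannot be solved exactly. We determine when their impossibility result can be strengthened to a constant error rate. We consider argmax readouts over $m$ labels and *balanced* tasks, in which the label is uniform and independent of every proper subset of the $C$ components. For $C\le4$, we prove that conjunction-wise additive logits misclassify a fixed positive fraction of the inputs of every balanced task, whatever the numbers of items and labels. For each $C\ge5$ this is false: the smallest achievable error lies between $m^{-k_C}$ and $32/\sqrt m$, where $k_C$ depends only on $C$. The upper bound comes from an explicit variant of modular addition. Given sufficiently many items, norm minimization with a fixed ReLU kernel approaches this bound from a designed training set containing a vanishing fraction of the inputs.

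## 1 Introduction

Knowing all but one of the summands tells us nothing about the last digit of a sum. Many compositional rules are like this: each part is uninformative until the others are known. Such rules look hopeless for a learner that scores the familiar parts of a new input and adds up the scores.

Lippl & Stachenfeld (2024; 2025) show that compositionally structured kernel models are learners of exactly this kind. They call the constraint *conjunction-wise additivity* and use it to divide tasks into those that kernel models can solve and those they cannot. This division concerns exact solutions. It does not say whether a model on the wrong side of it must fail often.

We ask this question for the tasks that seem least favorable to an additive model, those in which no proper conjunction carries any information about the label. The answer changes between four components and five. We prove the following.

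- With at most four components, every additive classifier has error at least an absolute constant on every such task (Theorem 4.1).
- With five or more components and $m$ labels, there are such tasks on which an additive classifier has error at most $32/\sqrt m$ (Theorem 5.2).
- For a fixed number of components, the error cannot decay faster than a power of $m$ (Theorem 4.1).
- With many items and a suitably chosen training set, a trained kernel model comes arbitrarily close to the bound $32/\sqrt m$ on its test set (Theorem 6.1).

## 2 Related work

**Kernel theories of compositionality.** Abbe et al. (2023) study how random feature models generalize on held-out parts of the Boolean cube. Lippl & Stachenfeld (2024; 2025) derive conjunction-wise additivity for general categorical components. Cheng & Lippl (2026) analyze transitive inference with exceptions. Mohamadi et al. (2024) prove that permutation-equivariant kernel methods need a constant fraction of the inputs to reach small squared loss on modular addition. Bounds on squared loss do not bound the accuracy of an argmax. On our tasks, the best additive least-squares fit to the one-hot labels is a constant, yet accuracy can approach one.

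**Tools.** Our construction combines two known devices. Strassen (1987) used squares of linear forms to select diagonals of tensors, and exponentially graded weights are the standard way to write a decision list as a threshold function. Our lower bound borrows two ideas from high-dimensional expansion: averaging over a random base point (Linial & Meshulam, 2006; Gromov, 2010), and isolating heavy faces with size-dependent thresholds (Evra & Kaufman, 2016). Theorem 6.1 uses the classical leave-one-out argument for margin classifiers (Vapnik, 1998).

**Comparison with earlier bounds on accuracy.** Aspnes et al. (1994) bound the accuracy of low-degree threshold functions on parity, where items and labels are binary. The closest result we know for many labels comes from algebraic complexity. Kopparty et al. (2020) prove that $m\times m$ matrix multiplication has border subrank $\lceil3m^2/4\rceil$, matching Strassen's construction. The cells of a Latin square that additive logits classify correctly form a diagonal degeneration of this tensor, so there are at most $\lceil3m^2/4\rceil$ of them. Hatami & Qian (2016) prove a related constant-fraction bound for critical sets of Latin squares. These last two results concern two components with as many items as labels. We obtain a constant error, with a much smaller constant, for all balanced tasks with up to four components, and show that no such extension to five exists.

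## 3 Methods

### 3.1 Balanced Tasks

An input is a tuple $x=(x_1,\dots,x_C)$ in a product $\mathcal X=X_1\times\dots\times X_C$ of finite sets of items, with $C\ge2$. A task is a map $\ell:\mathcal X\to\mathcal Y$ with $|\mathcal Y|=m\ge2$. Error rates refer to uniformly distributed inputs.

**Definition 3.1.** A task is *balanced* if, whenever all components but one are fixed, every label occurs equally often as the remaining component varies.

In cryptographic terms, $\ell$ is $(C-1)$-resilient. Examples include parity, products in a finite group, Latin squares, and transitive equivalence with two classes of equal size.

### 3.2 Models

Following Lippl & Stachenfeld, a kernel is *compositionally structured* if $K(x,x')$ depends only on the set of components on which $x$ and $x'$ agree. By Möbius inversion, such a kernel has the form

$$K(x,x')=\sum_{S\subseteq[C]}\sigma_S\,\mathbf 1[x_S=x'_S].\tag{1}$$

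A kernel model with training inputs $\mathcal D$ computes logits

$$f_y(x)=b_y+\sum_{x'\in\mathcal D}a_{x',y}K(x,x')$$

and predicts the label with the largest logit. Ties are broken by a fixed order on the labels. The coefficients are arbitrary, so our lower bounds hold for every loss and training procedure. They also cover regression onto label embeddings followed by nearest-neighbor decoding.

### 3.3 The Error Floor

We call a function on a product space *additive* (short for conjunction-wise additive) if it is a sum of functions that each ignore at least one coordinate. An *additive classifier* is an argmax of additive logits.

For $x\notin\mathcal D$, the term $S=[C]$ in (1) vanishes. A kernel model therefore agrees with an additive classifier on its whole test set. This is the part of Proposition 4.2 of Lippl & Stachenfeld (2024) that we need.

**Definition 3.2.** The *error floor* $e_C(m)$ is the infimum of the error rate over all balanced tasks with $C$ components and $m$ labels, and over all additive classifiers. The numbers of items are unrestricted.

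A compositionally structured kernel model thus misclassifies at least

$$e_C(m)\,|\mathcal X|-|\mathcal D|\tag{2}$$

test inputs of any balanced task.

## 4 Up to Four Components, Additivity Forces a Constant Error

**Theorem 4.1.**

*(a) There is an absolute constant $\epsilon_0>0$ such that $e_C(m)\ge\epsilon_0$ for all $C\le4$ and $m\ge2$.*

*(b) For every $C$ there is a constant $k_C$ such that $e_C(m)\ge m^{-k_C}$ for all $m\ge2$.*

*Proof.* See Appendix A. □

By (2), when $C\le4$ and the training set contains at most a fraction $\epsilon_0/2$ of the inputs, the test error is at least $\epsilon_0/2$. No choice of compositionally structured kernel or training examples avoids this.

To see where the number four comes from, treat the label as one more coordinate and consider the *deficit*

$$Z(x,y)=\max_{y'}f_{y'}(x)-f_y(x).$$

It is nonnegative and additive in $C+1$ coordinates. Balance implies that its mean at the true label equals its mean at a random label. An accurate classifier has zero deficit at almost all true labels, so this mean must come from very large values on rare conjunctions.

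Those large values would themselves cause errors unless different rare conjunctions offset each other at the true label. We show that this requires two things. The two conjunctions must together involve every coordinate, since otherwise they seldom occur together. Each must also leave at least three coordinates free. Two disjoint sets of three free coordinates require $C+1\ge6$.

## 5 With Five Components, the Error Floor Tends to Zero

### 5.1 Modular Addition with Two Carries

Six coordinates turn out to be enough. Let items and labels lie in $\{0,\dots,m-1\}$, and write $\langle z\rangle$ for the residue of $z$ modulo $m$ in this range. Define two carries and their exclusive or:

$$\alpha=\mathbf 1[x_1+x_2\ge m],\qquad \beta=\mathbf 1[x_3+x_4\ge m],\qquad h(x)=\alpha\oplus\beta .$$

Consider the rule

$$\ell_0(x)=\langle x_1+x_2+x_3+x_4+x_5+h(x)\rangle .$$

Put $s=\langle x_1+x_2+x_5\rangle$ and $t=\langle y-x_3-x_4\rangle$, so that $y=\ell_0(x)$ exactly when $t\equiv s+h \pmod m$. With $M=8m^2$, define

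$$U=x_3+x_4-\alpha m-\langle y-s\rangle,\qquad V=x_1+x_2-(1-\beta)m-\langle t-1-x_5\rangle,$$

$$f_y(x)=M^{2s+1}(1-2U^2)+M^{2t}(1-2V^2)+2M^{2s+1}(x_3+x_4)^2.\tag{3}$$

**Proposition 5.1.** *The logits (3) are additive. Their unique maximum is at $\ell_0(x)$ whenever $s\ne m-1$, which holds on a fraction $1-1/m$ of the inputs.*

*Proof.* See Appendix B.1. □

The classifier combines two tests. The test $U=0$ recognizes the true label when the carries agree, and $V=0$ recognizes it when they differ. Each test objects to the true label in the other case, so the model has to decide which one to trust. The extra summand $h$ makes this possible. At the true label, it moves $t$ from $s$ to $s+1$, which reverses the order of the weights $M^{2s+1}$ and $M^{2t}$. This breaks down only where $s+1$ wraps around.

### 5.2 Exact Balance

The rule $\ell_0$ is only approximately balanced. We can repair it by changing the labels of a small fraction of the inputs, after replacing each item by several copies.

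**Theorem 5.2.** *Let $C\ge5$ and $m>1024$. There is a balanced task with $C$ components of equal size and $m$ labels, together with additive logits whose unique maximum is at the true label on at least a fraction $1-32/\sqrt m$ of the inputs.*

*Proof.* See Appendix B.2. □

An error bound of $32/\sqrt m$ is trivial for $m\le1024$. Together with Theorem 4.1, we obtain

$$\inf_m e_C(m)>0\iff C\le4,\qquad\qquad m^{-k_C}\le e_C(m)\le \frac{32}{\sqrt m}\quad\text{for }C\ge5 .$$

## 6 Norm Minimization Can Reach This Accuracy

A model that learns its readout from examples can do as well as the logits we wrote down. Consider multi-class norm minimization (Crammer & Singer, 2001). It selects the readout of smallest $\ell_2$-norm for which the true logit exceeds every other logit by at least one on each training input.

**Theorem 6.1.** *Fix $C\ge5$, $m>1024$ and $\varepsilon>0$. Fix coefficients $\sigma_S\ge0$ in (1), with $\sigma_S>0$ whenever $|S|=C-1$. There is a constant $A$, depending on these choices, with the following property. For arbitrarily large $N$, there are a balanced task with $m$ labels and $N$ items per component, and a training set of at most $AN^{C-1}$ of its $N^C$ inputs, on which norm minimization has test error at most $32/\sqrt m+\varepsilon$.*

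*Proof.* See Appendix C. □

The hypothesis holds for an infinitely wide Gaussian random ReLU layer on concatenated one-hot inputs. Its kernel (Cho & Saul, 2009) is a non-polynomial power series in $\sum_c\mathbf 1[x_c=x'_c]$ with nonnegative coefficients. Expanding the powers gives $\sigma_\emptyset\ge0$ and $\sigma_S>0$ for all other $S$.

For large $N$, Theorem 4.1(b) and (2) show that no compositionally structured kernel model solves this train–test split exactly. The task is therefore non-additive in the taxonomy of Lippl & Stachenfeld. Even so, for large $m$, a standard kernel model classifies almost all of its test set correctly.

## 7 Conclusion

On balanced tasks, conjunction-wise additivity implies an error bounded away from zero, uniformly in the numbers of items and labels, exactly when there are at most four components. With five components and many labels, near-perfect test accuracy on a non-additive task can arise without representation learning.

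Our results locate this boundary but leave the constants open. The constant $\epsilon_0$ from our proof is very small, and we do not determine the exponent of $m$ for $C\ge5$. The example uses large weights and more items than labels. Its training set is drawn from the inputs that the logits (3) classify correctly, and we make no claim about training sets drawn uniformly from all inputs.

## A Proof of Theorem 4.1

### A.1 Reduction to a Tail Inequality

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be finite, with uniform measure $u$, and let $B\ge2$. A probability measure $\mu$ on $\Omega$ is *$B$-admissible* if

- its marginal on any $d-1$ coordinates is uniform, and
- either $d\le5$, or $\mu\le Bu$ pointwise.

Additive functions have the same mean under $\mu$ and $u$. For $A\subsetneq[d]$, conditioning $\mu$ on the coordinates $v_A$ gives a $B$-admissible measure on the remaining coordinates.

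Call a function $L$ on $(0,1]$ *slow* if

$$L(\delta)=B^{\Lambda(\log_B(1/\delta))},$$

where $\Lambda\ge0$ is nondecreasing, satisfies $\Lambda(\lambda)=o(\lambda)$ as $\lambda\to\infty$, and depends only on $d$. Slow functions are nonincreasing and at least one. Since $B\ge2$, each of the following is bounded by a slow function: a constant depending on $d$, a fixed power of $B$, and a sum or product of slow functions. Constants in $O(\cdot)$ below depend only on $d$.

**Proposition A.1.** *For every $d\ge1$ there is a slow function $L_d$ with the following property. If $\mu$ is $B$-admissible, $Z$ is additive, $\gamma\in(0,1]$ and $u(Z<-1)\le\gamma^2$, then*

$$u\big(|Z|>L_d(\gamma)\big)\le L_d(\gamma)\,\big(\gamma+\mu(Z>1)\big).$$

*Proof of Theorem 4.1 from Proposition A.1.* Take $d=C+1$ and $\Omega=\mathcal X\times\mathcal Y$, and let $\mu$ be the law of $(x,\ell(x))$ for uniform $x$. By balance, all marginals of $\mu$ on $C$ coordinates are uniform. Also $\mu\le mu$. So $\mu$ is $B$-admissible for $B=m$, and also for $B=2$ if $C\le4$.

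Adding small constants to the logits makes the maximizer unique everywhere without changing any prediction. The deficit $Z(x,y)=\max_{y'}f_{y'}(x)-f_y(x)$ is nonnegative. It is additive on $\Omega$, because its first term ignores $y$. Moreover $u(Z>0)=1-1/m\ge1/2$, and $\mu(Z>0)$ is the error rate.

Choose $\lambda$, depending only on $d$, so that $\gamma=B^{-\lambda}$ satisfies $L_d(\gamma)\le B^{\lambda-2}$. Rescale $Z$ so that its nonzero values exceed $L_d(\gamma)$. Proposition A.1 gives

$$\tfrac12\le\tfrac14+\tfrac14B^{\lambda}\mu(Z>0).$$

The error rate is therefore at least $B^{-\lambda}$. Taking $B=2$ proves (a), and taking $B=m$ proves (b). □

We prove Proposition A.1 by induction on $d$. For $d=1$, additive functions are constant and $L_1=1$ works. From now on, let $d\ge2$ and assume the proposition in all smaller dimensions.

### A.2 Two Elementary Lemmas

**Lemma A.2.** *Let $Z$ be additive and $t>0$. Then $Z=W+\sum_{i=1}^dY_i$, where $W$ is additive, $|W|\le2^dt$, each $Y_i$ ignores coordinate $i$, and*

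$$\sum_iu(Y_i\ne0)\le2^du(|Z|>t).$$

*In particular, the event $Z\ne W$ has measure at most $2^du(|Z|>t)$ under both $u$ and any admissible $\mu$.*

*Proof.* For $v,z\in\Omega$, let $v^S$ be $v$ with its coordinates in $S$ replaced by those of $z$. Additivity gives $\sum_S(-1)^{|S|}Z(v^S)=0$, so

$$Z(v)=\sum_{S\ne\emptyset}(-1)^{|S|-1}Z(v^S).$$

If $v$ and $z$ are independent and uniform, each $v^S$ is uniform. We can therefore fix $z$ such that $\sum_{S\neq\emptyset}u(\{v:|Z(v^S)|>t\})\le2^du(|Z|>t)$. Split the term indexed by $S$ according to whether its absolute value is at most $t$. Put the small part into $W$ and the large part into $Y_{\min S}$. The final claim holds because $\mu(Y_i\ne0)=u(Y_i\ne0)$. □

**Lemma A.3.** *Let $G(a,b)=g(a)+g'(b)$, and let $\mu$ have uniform marginals on these two coordinates. If $u(G<-\tau)\le\gamma^2$, then $\mu(G<-\tau)\le2\gamma$.*

*Proof.* If $G(a,b)<-\tau$, the rectangle $\{g\le g(a)\}\times\{g'\le g'(b)\}$ lies in $\{G<-\tau\}$. One of its sides must then have measure at most $\gamma$. The set of $a$ with $u(g\le g(a))\le\gamma$ has measure at most $\gamma$, and likewise for $b$. □

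### A.3 Improving a Small Tail

**Lemma A.4.** *Let $\eta=8^{-d}$. There is a slow function $L$ with the following property. If $\mu$ is $B$-admissible, $Z$ is additive, $\delta\in(0,1]$, $u(Z<-1)\le\delta^2$ and $u(|Z|>1)\le\delta$, then*

$$u\big(|Z|>L(\delta)\big)\le L(\delta)\,\big(\delta^{1+\eta}+\mu(Z>1)\big).$$

*Proof.* Put $\epsilon=\mu(Z>1)$ and $\theta_a=\delta^{8^{-(a+1)}}$ for $0\le a<d$. Then $\theta_{a-1}=\theta_a^8$, $\delta=\theta_0^8$, and $\theta_0\le\dots\le\theta_{d-1}=\delta^\eta$. We may assume $2^d\delta<\theta_0$. Otherwise $\delta$ is bounded below by a constant, and the claim is trivial.

Apply Lemma A.2 with $t=1$, and set $Y=\sum_iY_i$ and $\tau=2^d+1$. Then

$$u(Y<-\tau)\le\delta^2,\qquad\mu(Y>\tau)\le\epsilon.\tag{4}$$

**Step 1: cores.** Let $\rho=\sum_i\mathbf 1[Y_i\ne0]$ and $\rho_A=\mathbb E_u[\rho\mid v_A]$. Each $\rho_A$ has mean at most $2^d\delta$. Call $A\subsetneq[d]$ *heavy* at $v$ if $\rho_A(v)\ge\theta_{|A|}$. A *core* of $v$ is an inclusion-minimal heavy set. The empty set is never heavy, so below $A$ ranges over nonempty proper subsets of $[d]$.

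The event $H_A$ that $A$ is a core depends only on $v_A$. By Markov's inequality,

$$\mu(H_A)=u(H_A)\le2^d\delta/\theta_{|A|}.\tag{5}$$

If distinct sets $A,A'$ are both cores of $v$, then $J=A\cap A'$ is not heavy and has size $k<\min(|A|,|A'|)$. Under $u$, the events $H_A$ and $H_{A'}$ are independent given $v_J$, and each has conditional probability at most $\rho_J/\theta_{k+1}$. Hence

$$u(H_A\cap H_{A'})\le\frac{\mathbb E_u\big[\rho_J^2\,\mathbf 1[\rho_J<\theta_k]\big]}{\theta_{k+1}^2}\le\frac{2^d\delta\,\theta_k}{\theta_{k+1}^2}\le2^d\delta\,\theta_{|A|}^6.\tag{6}$$

If $A\cup A'\ne[d]$, the same bound holds under $\mu$.

Call $v$ *regular* if any two distinct cores of $v$ have union $[d]$. By (6), the irregular points have measure $O(\delta^{1+\eta})$ under both $u$ and $\mu$.

**Step 2: splitting $Y$ among the cores.** Define

$$G_A=\mathbf 1_{H_A}\sum_{i\notin A}Y_i .$$

This function is additive on $\Omega$. On each *slice* obtained by fixing $v_A$, it is additive in the remaining coordinates.

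If $Y_i(v)\ne0$, then $[d]\setminus\{i\}$ is heavy at $v$ and so contains a core. At a regular point it contains exactly one. Thus

$$Y=\sum_AG_A\quad\text{at regular points.}\tag{7}$$

Fix $A$ and write $\theta=\theta_{|A|}$. Where $A$ is the only core, $G_A=Y$. So (4) and (6) give

$$u(G_A<-\tau)\le\delta^2+O(\delta\theta^6)=O(\delta\theta^6).\tag{8}$$

Call a slice inside $H_A$ *good* if $u(G_A<-\tau\mid v_A)\le\theta^4$. By (8), the other slices inside $H_A$ have total measure $O(\delta\theta^2)$, under both $u$ and $\mu$.

**Step 3: two facts about $G_A$.** Say that $F$ is *tame above* under a measure $\nu$ if

$$\nu\big(F>L(\delta)\big)\le L(\delta)\,(\delta^{1+\eta}+\epsilon)$$

for a slow function $L$. Say that $F$ is *tame below* if $-F$ is tame above. Every slow function produced below depends only on $d$. Tameness is preserved by sums of boundedly many functions, and by changes on the irregular points.

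*(i) If $G_A$ is tame above under $\mu$, then it is tame above and below under both $u$ and $\mu$.*

Let $L=L(\delta)\ge\tau$ witness the hypothesis. On each good slice, apply Proposition A.1 in dimension $d-|A|$ to $G_A/L$, with $\gamma=\theta^2\ge\delta$. Put $L'=L_{d-|A|}(\delta)$. Summing over slices gives

$$u(|G_A|>L'L)\le L'\big(\theta^2u(H_A)+\mu(G_A>L)\big)+O(\delta\theta^2).$$

By (5), $\theta^2u(H_A)=O(\delta\theta)=O(\delta^{1+\eta})$. This proves the claim under $u$. Lemma A.2, applied to $G_A$, transfers it to $\mu$.

*(ii) If $\mu\le Bu$ or $|A|\ge d-2$, then $G_A$ is tame below under $\mu$.*

If $\mu\le Bu$, this follows from (8). If $|A|=d-1$, then $G_A$ depends only on $v_A$, so (8) also holds under $\mu$. If $|A|=d-2$, apply Lemma A.3 on each good slice to get

$$\mu(G_A<-\tau)\le2\theta^2u(H_A)+O(\delta\theta^2)=O(\delta^{1+\eta}).$$

**Step 4: ruling out cancellation.** The function $G_A$ vanishes outside $H_A$. At regular points of $H_A$, (7) reads

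$$G_A=Y-\sum_{A':\,A\cup A'=[d]}G_{A'}.\tag{9}$$

Suppose that (ii) does not cover $A$. Admissibility then forces $d\le5$, and so $|A|\le d-3\le2$. Every $A'$ in (9) then has $|A'|\ge d-2$ and is covered by (ii). This is the only place where the number five is used.

By (4) and (9), such a $G_A$ is tame above under $\mu$. By (i), it is then also tame below under $\mu$.

So every $G_A$ is tame below under $\mu$. Using (4) and (9) again, every $G_A$ is tame above under $\mu$. By (i), every $G_A$ is tame on both sides under $u$. By (7) and $|W|\le2^d$, so is $Z=W+Y$. This is the claim. □

### A.4 Completing the Induction

Let $Z$ and $\gamma$ be as in Proposition A.1. Put $F(t)=u(|Z|>t)$ and $\epsilon=\mu(Z>1)$, and let $L$ be the function from Lemma A.4. For $t\ge1$ and $\delta\in[\gamma,1]$, applying that lemma to $Z/t$ shows that

$$F(t)\le\delta\quad\Longrightarrow\quad F\big(L(\delta)\,t\big)\le L(\delta)(\delta^{1+\eta}+\epsilon).\tag{10}$$

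**Iteration.** Let $\lambda_j=\lambda_0(1+\eta/2)^j$ and $\delta_j=B^{-\lambda_j}$. Choose $\lambda_0\ge1$, depending only on $d$, so large that $2L(\delta_j)\delta_j^{1+\eta}\le\delta_{j+1}$ for all $j$. Put

$$\Pi_j=\prod_{i<j}L(\delta_i),\qquad \Pi(\gamma)=\prod_{i:\,\delta_i\ge\gamma}L(\delta_i).$$

The $\lambda_j$ grow geometrically and $L$ is slow. Hence $\log_B\Pi_j=o(\lambda_j)$, and $\Pi$ is slow.

Let $t_0$ be the least $t\ge1$ with $F(t)\le\delta_0$. Let $J$ be the first index with $\delta_J<\gamma$ or $\delta_J^{1+\eta}<\epsilon$. Iterating (10) gives

$$F(\Pi_jt_0)\le\delta_j\qquad\text{for }j\le J.\tag{11}$$

Fix an index $n$, depending only on $d$, with $2^{2d+4}\Pi_n\delta_n\le\delta_0$. If $J\le n$, then $\gamma+\epsilon\ge\delta_n^2$, and the proposition holds for any $L_d\ge\delta_n^{-2}$. So assume $J>n$, which implies $\gamma,\epsilon\le\delta_n$.

**Bounding the starting scale.** We claim that $t_0\le4/\delta_0$. We may suppose $t_0>1$, so that $u(|Z|\ge t_0)>\delta_0$.

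Apply Lemma A.2 with $t=\Pi_nt_0$. By (11), it gives an additive $W$ with $|W|\le w:=2^d\Pi_nt_0$, which differs from $Z$ with probability at most $2^d\delta_n$ under both measures. Therefore

$$\mathbb E_\mu W\le1+2^{d+1}\delta_nw .$$

The event $\{W\ne Z\}\cup\{Z<-1\}$ has $u$-measure at most $2^{d+1}\delta_n$. Outside this event, $W\ge t_0\mathbf 1[|Z|\ge t_0]-1$. Inside it, this inequality fails by at most $2w$. Therefore

$$\mathbb E_uW\ge t_0\delta_0-1-2^{d+2}\delta_nw .$$

The two means are equal because $W$ is additive. Thus

$$t_0\delta_0\le2+3\cdot2^{2d+1}\Pi_n\delta_nt_0\le2+\tfrac38\,t_0\delta_0,$$

which proves the claim.

**Conclusion.** If $\delta_J<\gamma$, then (11) gives $F(\Pi(\gamma)t_0)\le\gamma$. Otherwise $\delta_J\ge\gamma$ and $\delta_J^{1+\eta}<\epsilon$, and one more use of (10) gives $F(\Pi(\gamma)t_0)\le2L(\gamma)\epsilon$. So Proposition A.1 holds for any slow function $L_d$ that dominates $4\Pi/\delta_0$, $2L$ and $\delta_n^{-2}$. Such a function exists because $\delta_0$ and $\delta_n$ are fixed powers of $B$. □

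## B Proofs for Section 5

### B.1 Proof of Proposition 5.1

**Additivity.** Fix $y$. Write $U=x_3+x_4-p$, where $p$ and $s$ depend only on $(x_1,x_2,x_5)$. The first and third terms of (3) sum to

$$M^{2s+1}\,(1-2p^2+4px_3+4px_4).$$

After multiplying out, each summand ignores $x_3$ or $x_4$.

Next write $V=x_1+x_2-p'$. Here $p'$ depends only on $(x_3,x_4,x_5)$, and $t$ depends only on $(x_3,x_4)$. The second term of (3) is

$$-2M^{2t}(x_1+x_2)^2+M^{2t}\,(1-2p'^2+4p'x_1+4p'x_2).$$

The first summand ignores $x_5$, and each of the others ignores $x_1$ or $x_2$.

**Correctness.** The third term of (3) does not depend on $y$, so it suffices to consider the sum $g_y$ of the first two.

The integer $x_3+x_4-\alpha m$ lies in $\{0,\dots,m-1\}$ exactly when $\alpha=\beta$. Hence $U=0$ exactly when $h=0$ and $t=s$. In the same way, $V=0$ exactly when $h=1$ and $t\equiv s+1\pmod m$. Also $|U|,|V|<2m$, so $2U^2,2V^2<M$. There are three cases.

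- If $y\ne\ell_0(x)$, then $U$ and $V$ are nonzero integers, so $g_y<0$.
- If $y=\ell_0(x)$ and $h=0$, then $U=0$ and $t=s$, so $g_y=M^{2s}(M+1-2V^2)>0$.
- If $y=\ell_0(x)$, $h=1$ and $s\ne m-1$, then $V=0$ and $t=s+1$, so $g_y=M^{2s+1}(1-2U^2+M)>0$.

Finally, $s$ is uniformly distributed, so $s=m-1$ on a fraction $1/m$ of the inputs. □

### B.2 Proof of Theorem 5.2

First let $C=5$, and put $R=\lceil2\sqrt m\rceil$.

**Smoothing the carries.** Let $\bar h(x)$ be the average of $h$ at $(\langle x_1+r_1\rangle,\dots,\langle x_4+r_4\rangle,x_5)$ over $r\in\{0,\dots,R-1\}^4$. Shifting one component by one, modulo $m$, changes $\bar h$ by at most $1/R$.

We have $\bar h(x)=h(x)$ unless $x_c>m-R$ for some $c\le4$, or one of $x_1+x_2$ and $x_3+x_4$ lies in $[m-2R,m-1]$. These exceptions make up at most a fraction $8R/m$ of the inputs.

Let $P_0(\cdot\mid x)$ put probability $\bar h(x)$ on the label $\langle\sum_cx_c+1\rangle$, and the rest on $\langle\sum_cx_c\rangle$. Put $Q=P_0-1/m$, and let $E_c$ denote averaging over $x_c$.

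Fix $y$ and all components except $c$. Let $x$ be the completion whose sum is congruent to $y$, and let $x'$ be the completion whose sum is congruent to $y-1$. Then $E_cQ=(\bar h(x')-\bar h(x))/m$. Hence $|E_cQ|\le1/(mR)$ everywhere.

**Restoring balance.** Let $\Delta=\prod_{c=1}^5(I-E_c)$ and $\lambda=R/(R+31)$, and define

$$P=\frac1m+\lambda\,\Delta Q .$$

The difference $\Delta Q-Q$ is a sum of 31 terms, each bounded in absolute value by $1/(mR)$. Therefore

$$P\ge\lambda P_0+\frac{1-\lambda-31\lambda/R}{m}=\lambda P_0\ge0 .$$

Since $\sum_yQ=0$, each $P(\cdot\mid x)$ is a probability distribution. Since $E_c\Delta=0$, we have $E_cP=1/m$ for every $c$.

**Making the labels deterministic.** The entries of $P$ are rational. Let $q$ be a common denominator. For each $x$, partition $\mathbb Z_q$ into sets $I_{x,y}$ of sizes $qP(y\mid x)$. Let the items of each component be pairs $(x_c,\xi_c)\in\mathbb Z_m\times\mathbb Z_q$, and assign the label $y$ when $\sum_c\xi_c\in I_{x,y}$.

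Fix all components except $c$. Then $\sum_{c'}\xi_{c'}$ is uniform and independent of $x_c$, so each label has probability $E_cP=1/m$. The task is balanced.

Use the logits (3), ignoring the $\xi_c$. Where $\bar h(x)=h(x)$, the label equals $\ell_0(x)$ with probability at least $\lambda$. The true label therefore fails to be the unique maximizer on a fraction of the inputs that is at most

$$\frac1m+\frac{8R}m+\frac{31}R\le\frac9m+\frac{31.5}{\sqrt m}\le\frac{32}{\sqrt m}.$$

**More components.** For $C>5$, replace the fifth item, in both the task and the logits, by the sum of items $5,\dots,C$ in $\mathbb Z_m\times\mathbb Z_q$. This preserves balance, additivity and accuracy. □

## C Proof of Theorem 6.1

Take the task and logits of Theorem 5.2. Scale the logits so that the true label wins by at least one wherever it is the unique maximizer. Replace every item by the same number of copies, giving $N$ items per component. The task remains balanced. The set $T$ of inputs with margin at least one still has density at least $1-32/\sqrt m$.

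The kernel (1) has the feature map $\phi(x)=(\sqrt{\sigma_S}\,e_{x_S})_S$, where $e_{x_S}$ is a one-hot vector. Thus $\|\phi(x)\|^2=\kappa:=\sum_S\sigma_S$. The logits can be realized on the blocks with $|S|=C-1$, using weights bounded independently of $N$. This gives a readout $w^*$ with $\|w^*\|^2\le A_0N^{C-1}$, where $A_0$ does not depend on $N$.

Draw $x^1,\dots,x^{n+1}$ independently and uniformly from $T$. For $y\ne\ell(x^i)$, put $\psi_{iy}=\phi(x^i)\otimes(e_{\ell(x^i)}-e_y)$, so that $\|\psi_{iy}\|^2=2\kappa$. Let $w$ have minimal norm subject to $w\cdot\psi_{iy}\ge1$ for all such $i,y$. Then $\|w\|\le\|w^*\|$.

The optimality conditions give $w=\sum_{i,y}a_{iy}\psi_{iy}$, where $a_{iy}\ge0$ vanishes unless its constraint is tight. Writing $a_i=\sum_ya_{iy}$, we get $\sum_ia_i=\|w\|^2$.

Let $w'$ be the solution with example $i$ removed, and put $z=w-w'$. Since $w$ is feasible for the reduced problem, $w'\cdot z\ge0$. For $j\ne i$ with $a_{jy}>0$, we have $\psi_{jy}\cdot z\le0$. Hence

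$$\|z\|^2\le w\cdot z\le a_i\sqrt{2\kappa}\,\|z\| .$$

If $w'$ misclassifies $x^i$, then $\psi_{iy}\cdot z\ge1$ for some $y$. In that case $\|z\|\ge1/\sqrt{2\kappa}$, and so $a_i\ge1/(2\kappa)$. There are therefore at most $2\kappa\|w^*\|^2$ leave-one-out errors.

By exchangeability, training on $n$ examples gives expected error at most $2\kappa A_0N^{C-1}/(n+1)$ on $T$. Take $n=AN^{C-1}$ with an integer $A\ge4\kappa A_0/\varepsilon$. Some training set of at most this size then gives error at most $\varepsilon/2$ on $T$. Its test error is at most

$$\frac{32/\sqrt m+\varepsilon/2}{1-A/N},$$

which is at most $32/\sqrt m+\varepsilon$ for all sufficiently large $N$. □
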